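\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}

\title{Asking Retrospective Questions after the Fact:\\ The Memory Cost of Reverse Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reverse return answers a retrospective question with a single register, provided that the question is fixed before the agent starts to run.
We study how much memory is needed when the question is chosen afterwards.
Consider worst-case trajectories of length $T$ over $n$ possible events, all event-dependent rewards in $[-1,1]$ and discounts in $[0,1]$, and an additive error $\eps\le T/64$.
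We prove that the optimal number of bits is $\min\{T,\,n^{(p+1)/2}(T/\eps)^{1/p}\}$ up to a factor $\log^{O(p)}(nT^2/\eps)$, where $p$ is the positive integer that minimizes the second term.
At constant error, the full log is therefore optimal up to logarithms until $T\approx n^3$.
Yet when $n=T^{o(1)}$, a deterministic online sketch of $T^{o(1)}$ bits answers all of these questions with inverse-polynomial error.
We extend the sketch to linear rewards and log-linear discounts on arbitrary state spaces.
For arbitrary bounded classes of rewards and log-discounts, with the constant reward and a free time scale included, we show that $T^{o(1)}$ bits suffice if and only if both classes have subpolynomial approximate linear dimension.
\end{abstract}

\section{Introduction}
Some of what an agent knows concerns its past.
\citet{zhang2020} formalize such \emph{retrospective knowledge} through the reverse return, a sum of past rewards in which every later state can discount what came before it.
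Their running example is a microdrone that moves among a few locations and is left alone for weeks.
Its owner plans to ask:
\begin{question}
\label{q:before}
How much energy has the drone used since it was last charged?
\end{question}
The drone can track the answer in one register, and the owner can compare that register with a learned Reverse General Value Function (Reverse GVF) to detect an anomaly.
\citet{zhang2020} present this as a trade-off between accuracy and memory, with the full running log at the other extreme.

The register is useful because Question~\ref{q:before} was known in advance.
Suppose instead that the owner comes back, finds corrosion, and only then thinks of asking:
\begin{question}
\label{q:after}
If each location deposits a given amount of dust on the drone and blows off a given fraction of what is there, how much dust does the drone carry now?
\end{question}
This is again a reverse return, but no register was set up for it.
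The owner may also want to try many values for the amounts and fractions.
An agent that discovers its own questions \citep{veeriah2019,zhang2020} is in the same position: each time it changes a question, the stored reverse return refers to the old one.
The full log answers every such question. We ask how much of the log must be kept.

The obvious approaches save little.
A grid with one register per question is exponentially large in the number of locations.
Truncating the log fails for discounts close to $1$.
General sketches for time-decayed sums \citep{datar2002,cohen2003} use memory inversely proportional to their relative error.
A reverse return can be as large as the length $T$ of the log, so for a fixed additive error these sketches use memory linear in $T$.

In this paper, we determine the trade-off for worst-case logs.
With $n$ possible events, rewards in $[-1,1]$, discounts in $[0,1]$ and a fixed additive error, the optimal memory passes through the following regimes, up to logarithmic factors (Theorem~\ref{thm:tabular}).
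\begin{center}
\begin{tabular}{lccccc}
\toprule
Length $T$ & up to $n^3$ & $n^3$ to $n^6$ & $n^6$ to $n^{10}$ & $n^{10}$ to $n^{15}$ & $\cdots$\\
\midrule
Bits & $T$ & $n^2T^{1/3}$ & $n^{5/2}T^{1/4}$ & $n^3T^{1/5}$ & $\cdots$\\
\bottomrule
\end{tabular}
\end{center}
The transitions occur at the triangular powers of $n$.
When $n$ is subpolynomial in $T$ but exceeds every power of $\log T$, the memory is $\exp\big((1+o(1))\sqrt{2\ln n\ln T}\big)$.
So the log can be compressed below any power of its length, but not to $\mathrm{poly}(n,\log T)$ bits.

We then leave the tabular setting.
Theorem~\ref{thm:linear} gives a similar upper bound when rewards and log-discounts are linear in $n$ bounded features with bounded weights.
Theorem~\ref{thm:general} covers arbitrary bounded classes that include the constant reward and a free time scale, and says exactly which of them admit $T^{o(1)}$ memory.
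Finally, one layer of a gated linear recurrent network with gates in $[0,1]$ is a bank of reverse returns.
Our results thus limit what such a layer can remember at a given precision, regardless of its width.

\section{Background}
An agent observes \emph{events} $x_1,x_2,\dots$ in a set $\X$, and we call this sequence its \emph{log}.
In a Markov Decision Process, $x_t$ can be the state $S_{t-1}$, the pair $(S_{t-1},A_{t-1})$, or the whole transition including the observed reward.
A \emph{question} consists of a reward function $r:\X\to[-1,1]$ and a discount function $\gamma:\X\to[0,1]$.
Its reverse return \citep{zhang2020} is
\begin{align}
\label{eq:return}
\bar G_t\doteq r(x_t)+\gamma(x_t)\bar G_{t-1},\qquad \bar G_0\doteq0.
\end{align}
For a fixed time $t$ we write $W_s\doteq\prod_{i=s+1}^t\gamma(x_i)$, so that $\bar G_t=\sum_{s=1}^tW_s\,r(x_s)$.
The Reverse GVF is the long-run conditional expectation of $\bar G_t$ given the current state.
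We are concerned with the realized value $\bar G_t$, which is both the regression target for a Reverse GVF and the quantity compared with it in anomaly detection.
We place no distribution on the log, since an anomalous log need not follow the nominal model.

A \emph{sketch} reads the log once and carries $b$ bits from each step to the next.
Given these bits and a question, a decoder outputs an estimate $\hat G_t$.
The sketch and the decoder may share randomness at no cost.
The sketch is \emph{$\eps$-accurate} for a class of questions if, for every log of length $t\le T$, with probability at least $2/3$ we have $|\hat G_t-\bar G_t|\le\eps$ for all questions in the class.
We use $\Mem(T,\eps)$ to denote the least such $b$.
All our upper bounds are attained by deterministic sketches, so they also hold for adaptively chosen questions.
Throughout, $C$ denotes a universal constant and $0^0\doteq1$.

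\section{Sketching Reverse Returns}
\label{sec:main}
Let $n\ge2$ and $0<\eps\le T/64$. We define $K\doteq T/\eps$ and $\ell\doteq\log_2(nTK)$.
Let $p\ge1$ be the integer with $n^{p(p-1)/2}\le K<n^{p(p+1)/2}$, and let
\begin{align*}
M\doteq n^{(p-1)/2}K^{1/p},\qquad B\doteq nM=n^{(p+1)/2}K^{1/p}.
\end{align*}
These definitions give
\begin{align}
\label{eq:M}
n^{p-1}\le M<n^p,\qquad \prod_{l=0}^{p-1}\frac{M}{n^l}=K,\qquad p\le\min\Big\{\ell,\,1+\sqrt{2\ln K/\ln n}\Big\}.
\end{align}
Comparing consecutive terms shows that $B$ is the minimum of $n^{(q+1)/2}K^{1/q}$ over integers $q\ge1$.
The AM--GM inequality and the choices $q=1$ and $q=\lceil\sqrt{2\ln K/\ln n}\,\rceil$ then yield
\begin{align}
\label{eq:B}
e^{\sqrt{2\ln n\ln K}}\le B\le n\min\Big\{K,\,e^{\sqrt{2\ln n\ln K}}\Big\}.
\end{align}

\begin{assumption}
\label{ass:tabular}
There are $|\X|=n$ events, and every $r:\X\to[-1,1]$ and $\gamma:\X\to[0,1]$ is allowed.
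\end{assumption}
\begin{theorem}
\label{thm:tabular}
Under Assumption~\ref{ass:tabular}, for all $n\ge2$, $T\ge1$ and $0<\eps\le T/64$,
\begin{align*}
\frac1{256}\min\Big\{T,\frac{B}{(200p)^p}\Big\}-1\;\le\;\Mem(T,\eps)\;\le\;C\min\big\{T\log_2n,\;p\,\ell^{\,p+1}B\big\}.
\end{align*}
\end{theorem}
\begin{corollary}
\label{cor:regimes}
Under Assumption~\ref{ass:tabular}, the following hold as $T\to\infty$.
\begin{itemize}
\item[(a)] If $\eps$ and $\alpha>0$ are fixed and $T=\lceil n^\alpha\rceil$, then $\Mem(T,\eps)=n^{\xi+o(1)}$, where $\xi=\min\big\{\alpha,\ \min_{q=1,2,\dots}\big(\frac{q+1}2+\frac\alpha q\big)\big\}$.
\item[(b)] If $n=T^{o(1)}$ and $T^{-O(1)}\le\eps\le1$, then $\Mem(T,\eps)\le T^{o(1)}$.
\item[(c)] If, in addition to the conditions of (b), $\ln\ln T=o(\ln n)$, then
$$\ln\Mem(T,\eps)=(1+o(1))\sqrt{2\ln n\,\ln(T/\eps)}.$$
\end{itemize}
\end{corollary}
All proofs are in the appendix. Here we describe the sketch and the idea of the lower bound.

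Let $N_s\in\mathbb N^n$ count the occurrences of each event up to time $s$.
The weight $W_s=\prod_a\gamma(a)^{N_t(a)-N_s(a)}$ is determined by $N_s$ and $N_t$, whatever $\gamma$ turns out to be.
We can therefore collect events in an accumulator and, when it is full, write its content to a record together with $N_s$.
This treats the events as if they had occurred at the time of the record, so it misses the discounts applied while they were waiting.
By summation by parts, \emph{the resulting error is a linear combination of $n$ new reverse returns}.
The one for event $a$ receives the content of the accumulator whenever $a$ occurs, and its coefficient is $1-\gamma(a)$.
These inputs do not depend on the question, so we can sketch them in the same way, and then repeat.
Level $l$ of the recursion has $n^l$ accumulators.
If they share $M$ records, that level divides the error by about $M/n^l$.
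By Eq~\eqref{eq:M}, $p$ levels reduce the error from $T$ to $\eps$.

To serve all time scales at once, we run each branch at every dyadic gain. We define
\begin{align*}
J\doteq\lfloor\log_2T\rfloor+1,\quad L\doteq\lceil\ln(4K)\rceil,\quad\Lambda\doteq4(L+1),\quad Q_l\doteq2\Lambda\lceil M/n^l\rceil,\quad\tau_{-1}\doteq T,\quad\tau_l\doteq\frac{\tau_{l-1}}{Q_l}.
\end{align*}
A \emph{node} is a word $u$ of length $|u|\le p-1$ over the letters $(a,j)\in\X\times\{0,\dots,J\}$.
It holds an accumulator $E^u\in\R_{\ge0}^n$, initially $0$, and a queue of its latest $Q_{|u|}$ records.
At time $s$, the inputs of the nodes are
\begin{align}
\label{eq:input}
y_s^{\emptyset}\doteq e_{x_s},\qquad y_s^{u(a,j)}\doteq2^{-j}\,\ind[x_s=a]\,E^u_{s-1},
\end{align}
where $e_a$ is the one-hot vector of $a$. Every node then updates
\begin{align}
\label{eq:update}
z_s^u\doteq(E^u_{s-1}+y^u_s)\,\ind\big[\|E^u_{s-1}+y^u_s\|_1>\tau_{|u|}\big],\qquad E^u_s\doteq E^u_{s-1}+y^u_s-z^u_s,
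\end{align}
and appends the record $(z^u_s,N_s)$ to its queue if $z_s^u\ne0$.
The sketch also keeps $N_t$ and $O(nJ)$ time stamps.
The decoder is the alternating sum in Eq~\eqref{eq:decoder}.
Both updating and decoding take a number of arithmetic operations polynomial in the size of the sketch.

The lower bound has a matching hierarchy.
We store about $n$ bits in each of many slots, and group the slots by nested brackets that encode their addresses.
Moving a discount from a closing bracket to its opening bracket changes only the weights between the two.
A signed sum of at most $2^p$ questions therefore reads a single slot.
Because there are only $n$ events, bracket types must be reused, and a type that is used $F$ times weakens the signal by a factor of about $F$.
With about $M$ slots, these losses multiply to the product in Eq~\eqref{eq:M}.
Every such log is a possible state sequence of the uniform random walk on $n$ states, so the bound already applies to rewards and discounts that depend on the state alone.

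\textbf{Linear Function Approximation.}
We now let $\X$ be arbitrary and describe questions through features. Both features and weights may have either sign.
\begin{assumption}
\label{ass:linear}
There are a feature function $\phi:\X\to[-1,1]^n$ and a bound $U\ge1$.
The questions are $r=\rho^\top\phi$ and $\gamma=\exp(-\theta^\top\phi)$, for all $\rho,\theta$ with $\|\rho\|_1,\|\theta\|_1\le U$ such that $|\rho^\top\phi|\le1$ and $\theta^\top\phi\ge0$ on $\X$.
\end{assumption}
\begin{theorem}
\label{thm:linear}
Under Assumption~\ref{ass:linear}, for $n\ge2$ and $0<\eps\le T/64$, with $\ell_U\doteq\log_2(nTKU)$,
$$\Mem(T,\eps)\le C\,n^3\ell_U^6\min\big\{B,\,(C\ell_U)^n\big\}.$$
\end{theorem}
For a fixed number of features, the memory is thus polylogarithmic.
In the regime of Corollary~\ref{cor:regimes}(c), the exponent $\sqrt{2\ln n\ln K}$ cannot be improved.
Indeed, raising all discounts to at least $1/K$ changes a reverse return by at most $\eps$, so one-hot features with $U=n\ln K$ recover the tabular problem with error $2\eps$.
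The proof shows that, along any one log, all the weight sequences $(W_s)_s$ lie close to a common low-dimensional space.
It bounds the bits carried between steps. We make no claim about the running time of this second sketch.

\textbf{General Function Classes.}
Features turn out to be the only way to obtain subpolynomial memory in the following setting.
For a class $\mathcal F$ of bounded functions on $\X$, let $\dim_\delta\mathcal F$ be the least dimension of a linear space of bounded functions that approximates every member of $\mathcal F$ within $\delta$ in the supremum norm.
\begin{assumption}
\label{ass:general}
$\mathcal R$ is a fixed class of functions $\X\to[-1,1]$ containing the constant $1$, and $\mathcal H$ is a fixed nonempty class of functions $\X\to[0,1]$.
The questions are $(r,e^{-\lambda h})$ with $r\in\mathcal R$, $h\in\mathcal H$ and $\lambda\in[0,T]$.
\end{assumption}
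\begin{theorem}
\label{thm:general}
Under Assumption~\ref{ass:general}, let $d(\delta)\doteq\max\{\dim_\delta\mathcal R,\dim_\delta\mathcal H\}$. The following are equivalent:
\begin{itemize}
\item[(a)] $\Mem(T,1)\le T^{o(1)}$ as $T\to\infty$;
\item[(b)] $\Mem(T,T^{-c})\le T^{o(1)}$ as $T\to\infty$, for every fixed $c>0$;
\item[(c)] $d(\delta)\le(1/\delta)^{o(1)}$ as $\delta\to0$.
\end{itemize}
Moreover, for $\delta\in(0,1]$, any integer $2\le d\le d(\delta)$ and any $T\ge300d^4/\delta^2$, we have $\Mem(T,1)\ge d-\log_2(d+1)-1$.
\end{theorem}
As a first example, let $\X=[-1,1]^k$ for a fixed $k$, and suppose that all members of $\mathcal R$ and $\mathcal H$ extend holomorphically, with a common bound, to a common complex neighborhood of $\X$.
This includes question networks with a fixed architecture, bounded weights and analytic activations.
Polynomials of degree $O(\log(1/\delta))$ approximate such functions within $\delta$, so (c) holds.

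As a second example, let $\mathcal H$ consist of the single ReLU units $h_b(x)=\max\{0,x-b\}$ with $x,b\in[0,1]$.
For $1\le i,j<m$, the function $h_{(i-1)/m}-2h_{i/m}+h_{(i+1)/m}$ equals $\ind[i=j]/m$ at $x=j/m$.
This matrix stays strictly diagonally dominant when each $h_b$ is perturbed by $\delta=1/(4m^2)$.
Hence $d(\delta)\ge m-1$, and the memory is $T^{\Omega(1)}$.

\section{Applications}
\textbf{Anomaly Detection.}
The detector of \citet{zhang2020} reports $1-\hat\eta([\bar G_t-\Delta,\bar G_t+\Delta])$, where the nominal distribution $\hat\eta$ is a mixture of Gaussians with variance $\sigma^2$.
This score is $(\sigma\sqrt{2\pi})^{-1}$-Lipschitz in $\bar G_t$.
Given $\hat\eta$, the score computed from our sketch is therefore within $\eps/(\sigma\sqrt{2\pi})$ of the score computed from the full log, for all questions at once.
The owner can choose the test at inspection time.
As with the full log, trying many tests requires a correction for multiple comparisons.

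\textbf{Eligibility Traces.}
With state-action pairs as events, each coordinate of a tabular accumulating trace with decay in $[0,1]$ is a reverse return.
This includes the truncated importance weights of Retrace \citep{munos2016} under a fixed Markov behavior policy.
One sketch thus yields the current Retrace trace of every Markov target policy, within $\eps$ in each coordinate.
A prediction added late to a Horde \citep{sutton2011} can start from that trace.

\textbf{Representation Learning.}
A gated linear recurrent layer maintains channels $g^{(i)}_t=r_i(x_t)+\gamma_i(x_t)g^{(i)}_{t-1}$ with $g^{(i)}_0=0$.
This is the form of the recurrence in selective state space models \citep{gu2023}, and each channel is a reverse return.
Two logs that produce the same deterministic $\eps$-accurate sketch differ by at most $2\eps$ in every channel.
Corollary~\ref{cor:regimes}(b) therefore implies the following.
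\begin{corollary}
\label{cor:rnn}
Consider one such layer, with any number of channels, $|r_i|\le1$, $\gamma_i\in[0,1]$, and $n=T^{o(1)}$ input symbols. Fix $c>0$.
Any set of inputs of length $T$ whose final states are pairwise at least $T^{-c}$ apart in the supremum norm has size at most $2^{T^{o(1)}}$.
\end{corollary}
At polynomial precision, the final state of such a layer cannot determine its input, however wide the layer is.
The range of the gates matters here.
Appendix~\ref{app:failure} shows that gates in $[-1,1]$ can retain $\Omega(T)$ bits at constant precision with only $O(\log T)$ symbols.
The corollary does not cover stacked layers.

\section{Related Work}
Reverse returns and Reverse GVFs are due to \citet{zhang2020}, who build on the followon trace of \citet{sutton2016}.
Related backward value functions are studied by \citet{satija2020}, \citet{xu2021} and \citet{jiang2021}.
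These works learn expectations for given questions.
\citet{eberhard2025} study traces with a constant decay as a memory for partially observable problems, and \citet{morad2024} use the monoid structure of returns and linear recurrences for efficient training.
To our knowledge, the memory needed to choose an event-dependent discount after the fact has not been determined before.

The closest results come from streaming algorithms.
\citet{datar2002} and \citet{gibbons2002} approximate counts over sliding windows, and the time stamps in our sketch are a constant-accuracy version of the latter's waves.
\citet{cohen2003} and \citet{cormode2009} handle general decay functions of an item's age, including ones chosen at query time.
Their memory is polynomial in the inverse relative error, and the case $p=1$ of our upper bound is essentially what such techniques provide.
When $\gamma$ is constant, the weight sequences form a real Vandermonde matrix, whose numerical rank is polylogarithmic \citep{beckermann2017}.
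Banks of constant decays are also a known model of memory \citep{shankar2012}.
With event-dependent discounts, the weights depend on the log itself, and Theorem~\ref{thm:tabular} shows that $\mathrm{poly}(n,\log T)$ bits no longer suffice.

Several of our tools are borrowed.
Passing the error of one accumulator to another is the principle of multistage noise shaping \citep{matsuya1987}; see \citet{daubechies2003} for sigma-delta schemes of arbitrary order.
Our cascade branches over events, and between records it computes a discrete version of the iterated integrals of \citet{chen1957}, which \citet{cirone2024} relate to selective state space models.
The proof of Theorem~\ref{thm:linear} uses the merge-and-reduce scheme of \citet{bentley1980}, and a volume argument in the spirit of determinant doubling \citep{abbasi2011}.
The proof of Theorem~\ref{thm:general} uses the maximal-volume principle of \citet{goreinov2001}.

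\citet{jelassi2024} limit the copying ability of recurrent models in terms of the size of their state.
Corollary~\ref{cor:rnn} concerns a narrower architecture but does not depend on that size.
\citet{sarrof2024} and \citet{grazzi2025} show that the sign of the gates matters for state-tracking tasks such as parity. Our results show that it also governs how many bits a layer can retain.

\section{Conclusion}
We determined, up to a factor $\ell^{O(p)}$, the worst-case memory needed to answer all tabular reverse-return questions with bounded rewards and discounts in $[0,1]$.
Under Assumption~\ref{ass:general}, we also characterized the function classes for which subpolynomial memory suffices.
The savings are asymptotic, and we have not optimized constants or run experiments.
The exact logarithmic factors, the sharp bound for very small $n$, and the memory needed for typical trajectories of a Markov chain remain open.

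\section*{Broader Impact}
Small sketches could let devices with limited storage be audited with questions that nobody anticipated.
For the same reason, replacing a log by a sketch should not be regarded as a privacy protection.

\appendix

\section{Failure of Compression for Discounts outside $[0,1]$}
\label{app:failure}
All our lower bounds use the following counting argument.
\begin{lemma}
\label{lem:packing}
Suppose there are $N$ logs of length at most $T$ such that, for any two of them, some allowed question has reverse returns differing by more than $2\eps$. Then $\Mem(T,\eps)\ge\log_2N-1$.
\end{lemma}
\begin{proof}
For some value of the randomness, the sketch is accurate on at least $2N/3$ of the logs. These logs must lead to distinct memory contents.
\end{proof}
\begin{proposition}
Let $T\ge4$ and $\eps<1/2$. Modify Assumption~\ref{ass:tabular} to allow either discounts in $[0,2]$ with $n=2$, or discounts in $[-1,1]$ with $n=\lfloor\log_2T\rfloor+1$. Then $\Mem(T,\eps)\ge T/4-1$.
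\end{proposition}
\begin{proof}
In the first case take $\X=\{0,1\}$, $r(x)=x$ and $\gamma=2$. Then $\bar G_T$ is the log read as a binary number.

In the second case let $k=\lfloor\log_2T\rfloor-1$.
Use two data events with rewards $0$ and $1$ and discount $1$, and $k$ marker events with reward $0$.
Write any $2^k$ data events $c_1,c_2,\dots$, with one marker between consecutive ones.
Choose the markers along a Gray code, so that the parity vectors $g_i\in\{0,1\}^k$ of the markers after $c_i$ are distinct.
For $v\in\{0,1\}^k$, give marker $j$ the discount $(-1)^{v_j}$.
The reverse returns $\sum_ic_i(-1)^{v^\top g_i}$ are integers and form the Walsh--Hadamard transform of $c$, which is invertible.
Lemma~\ref{lem:packing} applies with $\log_2N=2^k>T/4$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:tabular}: upper bound}
\begin{proof}
Storing the log takes $O(T\log_2n)$ bits. For the other bound, we analyze the sketch in Eqs~\eqref{eq:input} and~\eqref{eq:update}.
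By construction, $\|E^u_s\|_1\le\tau_{|u|}$ at all times.

\emph{Step 1: approximate counts.}
For each event $a$ and each $0\le j<J$, the sketch keeps the last two times at which the count of $a$ reached a positive multiple of $2^j$ (fewer if there have not been two).
Fix $s\le t$ and let $c_a(s)\doteq N_t(a)-N_s(a)$.
Let $j$ be the least index for which fewer than two stored times exceed $s$.
It exists because $[1,T]$ contains only one multiple of $2^{J-1}$.
If $j=0$, the stored times determine $c_a(s)\in\{0,1\}$, and we set $\hat c_a(s)\doteq c_a(s)$.
Otherwise, $(N_s(a),N_t(a)]$ contains at least two multiples of $2^{j-1}$ and at most one multiple of $2^j$.
Then $2^{j-1}<c_a(s)<2^{j+1}$, and we set $\hat c_a(s)\doteq2^{j+1}$.
In both cases,
\begin{align*}
c_a(s)\le\hat c_a(s)\le4c_a(s),\qquad\hat c_a(s)\in\{0,1,2,4,\dots,2^J\}.
\end{align*}

\emph{Step 2: the window.}
Given a question, let $\beta(a)\doteq1-\gamma(a)$.
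Let $s_0$ be the least $s\in\{0,\dots,t\}$ with $\sum_a\beta(a)\hat c_a(s)\le\Lambda$.
It exists because $s=t$ qualifies, and it is either $0$ or a stored time.
If $s_0>0$, then $\sum_a\beta(a)c_a(s_0-1)>\Lambda/4=L+1$.
Hence $\sum_{s=s_0+1}^t\beta(x_s)>L$, and
\begin{align}
\label{eq:window}
s_0=0\quad\text{or}\quad W_{s_0}\le e^{-L}.
\end{align}
For each event $a$ that occurs in the window $(s_0,t]$, write $\hat c_a(s_0)=2^{j_a}$ and $\kappa_a\doteq\beta(a)2^{j_a}$. Then $\sum_a\kappa_a\le\Lambda$.
Call a node \emph{selected} if all its letters have the form $(a,j_a)$, and let $\kappa_u$ be the product of the corresponding $\kappa_a$, with $\kappa_\emptyset=1$.
The $\kappa_u$ of the selected nodes of length $l$ sum to at most $\Lambda^l$.

\emph{Step 3: the decoder.}
During the window, a selected node $u$ of length $l$ receives inputs of total $\ell_1$-norm at most $\tau_{l-1}$.
For the root this holds because $t\le T$, and for other nodes because $2^{-j_a}c_a(s_0)\le1$.
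All vectors are nonnegative, so $\sum_{s=s_0+1}^t\|z^u_s\|_1\le\tau_{l-1}+\tau_l=(Q_l+1)\tau_l$.
Each nonzero $z^u_s$ has norm above $\tau_l$.
The node therefore writes at most $Q_l$ records in the window, and all of them are still in its queue.
For a sequence of vectors $y$, let $\langle y\rangle\doteq\sum_{s=s_0+1}^tW_s\,r^\top y_s$.
A record determines both $s=\|N_s\|_1$ and $W_s$, so the decoder can compute
\begin{align}
\label{eq:decoder}
\hat G_t\doteq\sum_{u\text{ selected}}(-1)^{|u|}\kappa_u\big(\langle z^u\rangle+r^\top E^u_t\big).
\end{align}

\emph{Step 4: the error.}
Since $y^u_s-z^u_s=E^u_s-E^u_{s-1}$ and $W_t=1$, summation by parts gives
\begin{align}
\label{eq:parts}
\langle y^u\rangle=\langle z^u\rangle+r^\top E^u_t-W_{s_0}r^\top E^u_{s_0}-R^u,\qquad R^u\doteq\sum_{s=s_0+1}^t(W_s-W_{s-1})\,r^\top E^u_{s-1}.
\end{align}
The weights are nondecreasing and lie in $[0,1]$, so $|R^u|\le\tau_{|u|}$.
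If $|u|<p-1$, then $W_s-W_{s-1}=\beta(x_s)W_s$ and Eq~\eqref{eq:input} give the exact identity
$$R^u=\sum_a\kappa_a\big\langle y^{u(a,j_a)}\big\rangle,$$
where the sum is over the events that occur in the window.
Start from $\bar G_t=W_{s_0}\bar G_{s_0}+\langle y^\emptyset\rangle$ and apply Eq~\eqref{eq:parts} recursively. With sums over selected nodes, we obtain
\begin{align*}
\bar G_t-\hat G_t=W_{s_0}\Big(\bar G_{s_0}-\sum_u(-1)^{|u|}\kappa_u\,r^\top E^u_{s_0}\Big)+(-1)^p\sum_{|u|=p-1}\kappa_uR^u.
\end{align*}
The bracket vanishes if $s_0=0$.
In general, its absolute value is at most $T+\sum_{l=0}^{p-1}\Lambda^l\tau_l\le2T$, because $Q_l\ge2\Lambda$.
By Eq~\eqref{eq:window}, the first term is at most $2Te^{-L}\le\eps/2$ in absolute value.
By Eq~\eqref{eq:M}, $\prod_lQ_l\ge(2\Lambda)^pK$, so the second term is at most $\Lambda^{p-1}\tau_{p-1}\le\eps/2$ in absolute value.

\emph{Step 5: the memory.}
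Since $M/n^l\ge1$, we have $Q_l+1\le5\Lambda M/n^l$.
There are $n^l(J+1)^l$ nodes of length $l$, so there are at most $10\Lambda M(J+1)^{p-1}$ records and accumulators.
Each consists of at most $2n$ numbers.
These numbers are multiples of $2^{-(p-1)J}$ in $[0,2T]$, so $O(pJ)$ bits store each of them exactly.
The counts and time stamps take $O(nJ^2)$ bits.
As $J+1\le\ell$ and $\Lambda=O(\ell)$, the total is $O(p\,\ell^{p+1}nM)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tabular}: lower bound}
\begin{proof}
Let $\Gamma\doteq(200p)^p$.
The bound is trivial if $T<14$.
It is also trivial if $n<8p$, since then $B<n^{p+1}<\Gamma$.
Otherwise, define
\begin{align*}
b\doteq\Big\lfloor\frac n{4p}\Big\rfloor,\qquad m\doteq\max\Big\{1,\Big\lfloor\min\Big\{\frac M\Gamma,\frac T{14}\Big\}\Big\rfloor\Big\},\qquad q\doteq\lceil\log_bm\rceil.
\end{align*}
We have $b\ge\max\{2,n/(8p)\}$, so $M/\Gamma\le b^p$ and $q\le p$. Also $q\le m$.

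\emph{Step 1: the logs.}
We describe a log from its most recent event backwards.
It has $m$ slots, numbered $0,\dots,m-1$.
For $l=1,\dots,q$, \emph{cell} $c$ of level $l$ is the set of slots $i$ with $\lfloor i/b^{l-1}\rfloor=c$.
We put an opening bracket of type $(l,c\bmod b)$ before each nonempty cell, and a closing bracket of the same type after it.
The brackets use at most $2qb\le n/2$ distinct events and occupy $2\sum_{l=1}^q\lceil m/b^{l-1}\rceil\le6m$ positions.

Let $k\doteq\lfloor T/m\rfloor-6\ge T/(2m)$ and $d\doteq\min\{\lfloor n/4\rfloor,k\}$.
By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$.
A greedy choice thus gives a code of at least $e^{d/8}$ words with pairwise distance at least $d/4$.
We reserve $2d\le n/2$ further events $(j,0),(j,1)$ for $j=1,\dots,d$.
A slot holds a codeword $v$ by listing each event $(j,v_j)$ exactly $\lfloor k/d\rfloor$ times.
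Filling the slots in all possible ways gives $N\ge e^{md/8}$ logs of a common length at most $T$.
Since $m\ge\frac12\min\{M/\Gamma,T/14\}$ and $n\ge8$,
\begin{align*}
\ln N\ge\frac18\min\Big\{\frac{mn}8,\frac T2\Big\}\ge\frac1{256}\min\Big\{\frac B\Gamma,T\Big\}.
\end{align*}

\emph{Step 2: reading one slot.}
Fix a slot $i$ and a reward function that vanishes on the brackets.
Let $F_l\doteq\lceil m/b^l\rceil$ and $g_l\doteq1-1/F_l$.
At each level $l$, consider the bracket type of the cell that contains $i$.
For $\sigma\in\{0,1\}^q$, let $\gamma_\sigma$ give the discount $g_l$ to the closing bracket of this type if $\sigma_l=0$, and to the opening bracket if $\sigma_l=1$.
All other discounts are $1$.

Take any slot $i'$.
Let $P_l$ be the number of closing brackets of the chosen level-$l$ type that are more recent than $i'$.
The number of such opening brackets is $P_l+\chi_l$, where $\chi_l=1$ if $i$ and $i'$ have the same $l$-th least significant digit in base $b$, and $\chi_l=0$ otherwise.
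Under $\gamma_\sigma$, every event in slot $i'$ has the weight $\prod_lg_l^{P_l+\sigma_l\chi_l}$, and
\begin{align*}
\sum_\sigma(-1)^{\|\sigma\|_1}\prod_lg_l^{P_l+\sigma_l\chi_l}=\prod_l\chi_l\,g_l^{P_l}(1-g_l).
\end{align*}
This vanishes unless $i'=i$, because $m\le b^q$.
For $i'=i$ we have $P_l=\lfloor i/b^l\rfloor\le F_l-1$, so $g_l^{P_l}(1-g_l)\ge1/(eF_l)$.
The signed sum of the $2^q$ reverse returns is therefore the total reward in slot $i$, multiplied by a factor of at least $\prod_l(eF_l)^{-1}$ that is the same for all our logs.

\emph{Step 3: separation.}
Suppose two logs hold different codewords $v$ and $v'$ in slot $i$.
Let $r$ be $1$ on the events $(j,v_j)$ and $0$ elsewhere.
The total rewards in slot $i$ differ by at least $(d/4)\lfloor k/d\rfloor\ge k/8\ge T/(16m)$.
For some $\sigma$, the reverse returns of $(r,\gamma_\sigma)$ hence differ by at least
$$\Delta\doteq\frac{T}{16\,(2e)^q\,m\prod_{l=1}^qF_l}.$$
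If $m=1$, then $q=0$ and $\Delta=T/16>2\eps$.
If $m\ge2$, then $m\le M/\Gamma$ and $F_q=1$.
For $1\le l\le p-1$ we have $m/b^l\le M/n^l$ and $M/n^l\ge1$, so $F_l\le2M/n^l$.
Eq~\eqref{eq:M} gives $m\prod_lF_l\le2^{p-1}K/\Gamma$, and hence $\Delta\ge\eps\,\Gamma/(8(4e)^p)>2\eps$.
Lemma~\ref{lem:packing} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regimes}}
\begin{proof}
In (a), $p$ is bounded and $\ell=O(\log n)$, so both bounds of Theorem~\ref{thm:tabular} equal $\min\{T,B\}\,n^{o(1)}$.
In (b), $\ell=O(\log T)$ and $p=O(\sqrt{\log T})$, so $p\,\ell^{p+1}=T^{o(1)}$. Also $B=T^{o(1)}$ by Eq~\eqref{eq:B}.
In (c), Eq~\eqref{eq:B} gives $\ln B=(1+o(1))\sqrt{2\ln n\ln K}$, and $B\le T$ for large $T$.
The logarithms of $(200p)^p$ and $p\,\ell^{p+1}$ are $O(p\ln\ln T)=o(p\ln n)$, which is $o(\ln B)$ by Eq~\eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
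We use two classical facts.
Auerbach's lemma states that every $n$-dimensional normed space has a basis of unit vectors in which each coordinate of any vector is at most the norm of that vector in absolute value.
Carath\'eodory's theorem states that a convex combination of points in $\R^k$ is a convex combination of at most $k+1$ of them.

Let $\eta\doteq1/(8K\ell_U)$.
Consider a segment of $t\le T$ events with features $\phi_1,\dots,\phi_t$, listed from the most recent one backwards.
For $v\in[0,t]$, define
$$\Phi(v)\doteq\int_0^v\phi_{\lceil u\rceil}\,du,\qquad w_\theta(v)\doteq\exp(-\theta^\top\Phi(v)).$$
The reverse return of the segment is $G=\sum_{k=1}^t\rho^\top\phi_k\,w_\theta(k-1)$, and its total discount is $W=w_\theta(t)$.
We call $\theta$ \emph{admissible} if it satisfies Assumption~\ref{ass:linear}.

\begin{lemma}
\label{lem:rank}
There is an integer $D\le Cn\ell_U^4\min\{B,(C\ell_U)^n\}$ with the following property.
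For every segment, some linear space $V$ of functions on $[0,t]$ with $\dim V\le D$ approximates $w_\theta$ uniformly within $\eta$ for all admissible $\theta$.
\end{lemma}
\begin{proof}
\emph{Step 1: a few norms suffice.}
Define the norms $\|\theta\|_{(v)}\doteq\|\theta\|_1/U+\int_0^v|\theta^\top\Phi'(u)|\,du$ on $\R^n$.
For admissible $\theta$,
\begin{align}
\label{eq:norm}
\theta^\top\Phi(v)\le\|\theta\|_{(v)}\le1+\theta^\top\Phi(v).
\end{align}
The norm $\|\cdot\|_{(v)}$ is the support function of the symmetric convex body
$$Z_v\doteq\tfrac1U[-1,1]^n+\Big\{\int_0^v\sigma(u)\Phi'(u)\,du:\ |\sigma|\le1\Big\}.$$
Let $v_0\doteq0$. While $v_j<t$, let $v_{j+1}$ be the largest $v\le t$ with $\|\cdot\|_{(v)}\le2\|\cdot\|_{(v_j)}$.

Suppose $v_{j+1}<t$.
By continuity and compactness, some $\theta\ne0$ has $\|\theta\|_{(v_{j+1})}=2\|\theta\|_{(v_j)}$.
The vector $z\doteq\int_{v_j}^{v_{j+1}}\mathrm{sign}(\theta^\top\Phi')\,\Phi'\,du$ then satisfies $\theta^\top z=\|\theta\|_{(v_j)}$, so every chord of $Z_{v_j}$ parallel to $z$ has length at most $2\|z\|_2$.
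The body $Z_{v_{j+1}}$ contains $Z_{v_j}+[-z,z]$, in which each such chord is longer by $2\|z\|_2$.
The volume therefore at least doubles.
Since $Z_t\subseteq(1+UT)Z_0$, there are at most $1+n\log_2(1+UT)=O(n\ell_U)$ indices $j\ge1$.

Given an admissible $\theta$, take the first $j\ge1$ with $\theta^\top\Phi(v_j)\ge\ln(1/\eta)$ or $v_j=t$.
Then $0<w_\theta\le\eta$ on $(v_j,t]$, where we approximate it by $0$.
Eq~\eqref{eq:norm} gives
$$\|\theta\|_{(v_j)}\le2\|\theta\|_{(v_{j-1})}\le A\doteq2+2\ln(1/\eta)=O(\ell_U).$$
It remains to find, for each $j$, one space that approximates $w_\theta$ on $[0,v_j]$ for all admissible $\theta$ with $\|\theta\|_{(v_j)}\le A$.
We then extend its members by $0$ and let $V$ be the sum of these spaces. We give two constructions and use the smaller one.

\emph{Step 2: a space of dimension $O(\ell_U^3B)$.}
Let $\xi_1,\dots,\xi_n$ be an Auerbach basis for $\|\cdot\|_{(v_j)}$, and let $f_i\doteq\xi_i^\top\Phi$.
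Each $f_i$ is continuous and piecewise linear, with total variation at most $1$ on $[0,v_j]$.
Moreover, $\theta^\top\Phi=\sum_i\kappa_if_i$ with $|\kappa_i|\le A$.
For $l=0,\dots,p-1$, split $[0,v_j]$ into $q_l\doteq\lceil8\ell_UAnM/n^l\rceil$ intervals, on each of which the variations of the $f_i$ sum to at most $n/q_l$.
Let $[v]_l$ be the left endpoint of the interval containing $v$, and define
$$(I_{l,i}\,g)(v)\doteq\int_{[v]_l}^vg\,df_i,\qquad I_l\doteq\sum_i\kappa_iI_{l,i}.$$
In the supremum norm, $\|I_l\|\le An/q_l$.
Since $dw_\theta=-w_\theta\sum_i\kappa_i\,df_i$, we have $w_\theta=c_l-I_lw_\theta$ for every $l$, where $c_l(v)\doteq w_\theta([v]_l)$.
Substituting these identities into one another gives
$$w_\theta=\sum_{l=0}^{p-1}(-1)^lI_0\cdots I_{l-1}c_l+(-1)^pI_0\cdots I_{p-1}w_\theta.$$
As $0<w_\theta\le1$, Eq~\eqref{eq:M} bounds the last term by $\prod_l(An/q_l)\le(8\ell_U)^{-p}/K\le\eta$.
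The $l$-th term of the sum lies in the span of the functions $I_{0,i_0}\cdots I_{l-1,i_{l-1}}\ind_S$, where $S$ ranges over the $q_l$ intervals.
These $n^lq_l\le16\ell_UAB$ functions do not depend on $\theta$.
Summing over the $p\le\ell_U$ levels gives dimension $O(\ell_U^3B)$.

\emph{Step 3: a space of dimension $(C\ell_U)^n$.}
On $[0,v_j]$ we have $\theta^\top\Phi\in[0,A]$.
On $[0,A]$, the Taylor polynomial of $e^{-y}$ of degree $k\doteq\lceil e^2A\rceil$ has error at most $A^{k+1}/(k+1)!\le e^{-k}\le\eta$.
So the polynomials of degree at most $k$ in the coordinates of $\Phi$ suffice. They span a space of dimension at most $(k+1)^n$.
\end{proof}

We now prove Theorem~\ref{thm:linear}.
\begin{proof}
\emph{Step 1: encoding one segment.}
Let $\psi_1,\dots,\psi_D$ span the space $V$ of Lemma~\ref{lem:rank}.
Apply Carath\'eodory's theorem to the average of the $t$ points $(\psi_i(k-1)\,\phi_k)_{i\le D}\in\R^{nD}$, $k=1,\dots,t$.
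We obtain weights $\omega_k\ge0$ with sum $t$, at most $nD+1$ of them nonzero, such that $\sum_k\psi(k-1)\phi_k=\sum_k\omega_k\psi(k-1)\phi_k$ for all $\psi\in V$.
Since $|\rho^\top\phi_k|\le1$, every question satisfies
\begin{align}
\label{eq:quadrature}
\Big|G-\sum_k\omega_k\,\rho^\top\phi_k\,e^{-\theta^\top\Phi(k-1)}\Big|\le2t\eta.
\end{align}
The \emph{code} of the segment lists $\Phi(t)$ and the triples $(\omega_k,\phi_k,\Phi(k-1))$ with $\omega_k\neq0$, with every number rounded down to a multiple of $\zeta\doteq\eta/((nD+1)UT)$.
Because $B\le nK$, each number takes $O(\ell_U)$ bits, and the code takes $O(n^2D\ell_U)$ bits.

Consider two segments of length $t$ with the same code.
The function $e^{-y}$ is $1$-Lipschitz for $y\ge0$.
Their sums in Eq~\eqref{eq:quadrature} therefore differ by at most $(nD+1)\zeta+2tU\zeta\le3t\eta$, and their total discounts differ by at most $U\zeta\le\eta/T$.
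For every question we get
\begin{align*}
|G-G'|+T\,|W-W'|\le8t\eta.
\end{align*}
A segment acts on the reverse return by $g\mapsto G+Wg$.
Inside a log of length at most $T$, its argument satisfies $|g|\le T$, and all later steps are $1$-Lipschitz.
Replacing a segment of length $t$ by another with the same length and code thus changes the final reverse return by at most $8t\eta$.

\emph{Step 2: streaming.}
For each length and each code that occurs, fix a representative segment.
The sketch stores the current time and a list of codes of blocks whose lengths are distinct powers of two.
It encodes each new event as a block of length $1$.
Whenever two blocks have the same length, it concatenates their representatives in temporal order and replaces the two codes by the code of the concatenation.
The decoder evaluates the question on the concatenation of the current representatives.

That sequence arises from the true log by replacing segments with their representatives.
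There are at most $T/2^i$ replacements of length $2^i$, and at most $\ell_U$ different lengths.
The total error is at most $8T\eta\ell_U=\eps$, and the memory is $O(n^2D\ell_U^2)$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Clearly (b) implies (a).

\emph{(c) implies (b).}
Let $\eps=T^{-c}$ and $\delta\doteq\eps/(8T^3)$, with $T$ large.
Some space of dimension $n\le2d(\delta)+1\le T^{o(1)}$ contains the constants and approximates both $\mathcal R$ and $\mathcal H$ within $\delta$.
Let $\phi$ be an Auerbach basis of this space for the supremum norm, and append a zero feature if $n=1$.
Given $r$ and $h$ with approximants $\tilde r$ and $\tilde h$, the decoder uses $\tilde r/(1+\delta)$ and $\tilde h+\delta$ instead.
These take values in $[-1,1]$ and $[0,3]$, and they are within $2\delta$ of $r$ and $h$.
The reverse return changes by at most $2\delta T+2\delta\lambda T^2\le\eps/2$.
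The new question satisfies Assumption~\ref{ass:linear} with $U=3nT$.
By Theorem~\ref{thm:linear} with error $\eps/2$ and Eq~\eqref{eq:B}, $T^{o(1)}$ bits suffice.

\emph{The quantitative lower bound.}
Choose $\mathcal F\in\{\mathcal R,\mathcal H\}$ with $\dim_\delta\mathcal F\ge d$.
Let $\Delta_k$ be the supremum of $|\det(f_i(a_j))_{i,j\le k}|$ over $f_i\in\mathcal F$ and $a_j\in\X$, with $\Delta_0\doteq1$.
Suppose $k<d$ and $\Delta_k>0$, and pick functions and points whose determinant is at least $\Delta_k/2$ in absolute value.
Interpolate any $f\in\mathcal F$ at these points by a combination of these functions.
By the Schur complement formula, the error at any point is the ratio of a determinant of order $k+1$ to the chosen one, so it is at most $2\Delta_{k+1}/\Delta_k$ in absolute value.
Since $\dim_\delta\mathcal F>k$, we must have $2\Delta_{k+1}/\Delta_k>\delta$.
By induction, this holds for all $k<d$.

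Now pick $f_1,\dots,f_d$ and $a_1,\dots,a_d$ such that $Y\doteq(f_i(a_j))$ has $|\det Y|\ge\Delta_d/2$.
By Cramer's rule, the entries of $Y^{-1}$ are at most $2\Delta_{d-1}/\Delta_d<4/\delta$ in absolute value.
Hence $\|Yy\|_\infty\ge\delta/(4d)$ whenever $\|y\|_\infty=1$.
For distinct sets $S,S'\subseteq\{1,\dots,d\}$, some $f\in\mathcal F$ therefore satisfies
\begin{align}
\label{eq:subsets}
\Big|\sum_{j\in S}f(a_j)-\sum_{j\in S'}f(a_j)\Big|\ge\frac\delta{4d}.
\end{align}
Let $k\doteq\lfloor d/2\rfloor$ and $\sigma\doteq\delta/(8d^2)$.
Let $m$ be the least integer with $t\doteq2km>4/\sigma^2$.
Then $t\le256d^4/\delta^2+d\le T$ and $m\ge t/d$.
For each $S$ of size $k$, list each $a_j$ with $j\in S$ exactly $m$ times, and follow this word by its reversal.
This gives $\binom dk\ge2^d/(d+1)$ logs of length $t$.
Take two of them and the function $f$ from Eq~\eqref{eq:subsets}.

If $\mathcal F=\mathcal R$, use $r=f$ and $\lambda=0$.
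The reverse returns differ by at least $2m\delta/(4d)\ge4t\sigma>2$.

If $\mathcal F=\mathcal H$, use $r=1$, $h=f$ and $\lambda=\sigma/t$.
Since $0\le e^{-y}-1+y\le y^2/2$ for $y\ge0$,
$$\bar G_t=\sum_{s=1}^t\exp\Big(-\lambda\sum_{i=s+1}^tf(x_i)\Big)=t-\lambda\sum_{i=1}^t(i-1)f(x_i)+\vartheta,\qquad0\le\vartheta\le\frac{\lambda^2t^3}2.$$
The log is a palindrome, so $\sum_i(i-1)f(x_i)=(t-1)m\sum_{j\in S}f(a_j)$.
The two reverse returns thus differ by at least
$$\lambda(t-1)m\frac\delta{4d}-\frac{\lambda^2t^3}2\ge\lambda t^2\sigma-\frac{\lambda^2t^3}2=\frac{t\sigma^2}2>2.$$
In both cases, Lemma~\ref{lem:packing} gives $\Mem(T,1)\ge d-\log_2(d+1)-1$.

\emph{(a) implies (c).}
If (c) fails, there are $c\in(0,1]$ and arbitrarily small $\delta$ with $d(\delta)\ge\delta^{-c}$.
Apply the lower bound with $d=\lfloor\delta^{-c}\rfloor$ and $T=\lceil300\,\delta^{-6}\rceil$.
It gives $\Mem(T,1)\ge T^{c/6-o(1)}$ for infinitely many $T$, so (a) fails.
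\end{proof}

\end{document}
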